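# How many blocks does the Coordinate block privacy mechanism need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albert, Chevallier, Laurent and Sacko estimate a Sobolev density on $[0,1]^d$ under $\alpha$-local differential privacy, against Sobolev discriminators of smoothness $\delta$. Their mechanism splits the Fourier coordinates into about $(\log N)^d$ blocks, where $N=n\alpha^2$, and they argue that a single block is suboptimal when $\delta\ge d/2$. For isotropic balls and bounded $\alpha$, we determine how many blocks this mechanism needs when the coordinates, the privacy levels and the estimator are chosen freely. If $\delta<d$, one block attains the minimax rate. If $\delta>d$, the best risk with $K$ blocks is of order $(\log^{(K)}N/N)^{1/2}$, where $\log^{(K)}$ is the $K$-fold logarithm, so $\log^*N-O(1)$ blocks are necessary and sufficient. If $\delta=d$, the mechanism reaches the rate $\log N/\sqrt N$, and the number of blocks required is equivalent to $\log\log N/\log\log\log N$. The upper bounds recover Fourier coefficients that no individual reports, from products of the released signs. The lower bounds hold for every estimator.

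## 1 Introduction

This paper concerns the structure of optimal privacy mechanisms for density estimation with adversarial losses. We first recall the problem and the mechanism under study.

**Private density estimation in the adversarial framework.** Each of $n$ individuals holds an independent observation $X_i$ with density $f$ on $[0,1]^d$ and releases a randomized report $Z_i$. The mechanism is $\alpha$-locally differentially private ($\alpha$-LDP) if changing $X_i$ multiplies the conditional probability of any set of reports by at most $e^\alpha$. Put $N=n\alpha^2$. Rates for $\mathbb L_p$ losses are due to Duchi et al. (2018) and Butucea et al. (2020). Albert et al. (2024) take $f$ in a Sobolev ball $\mathcal W^\beta(R)$ and use the loss
$$d_\delta(f_1,f_2)=\sup_{g\in\mathcal W^\delta(1)}\int (f_1-f_2)g .$$
For $\delta\ne d$ they obtain the minimax rate $\max\{N^{-(\beta+\delta)/(2\beta+2d)},N^{-1/2}\}$. Their lower bound is stated for integer $\beta$ and $\delta$, a restriction that is easily removed (Appendix A.2). For $\delta=d$ their bounds differ by a factor $(\log N)^{2d}$. Liu et al. (2026, Theorem 1 and Lemma 6) close this gap with another mechanism: for $\alpha\le1$, $R^2>d$ and large $N$, the minimax rate is $\log N/\sqrt N$.

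**The Coordinate block privacy mechanism.** The hypercube mechanism of Duchi et al. (2018), adapted by Butucea et al. (2023), turns a bounded vector into a private vector of signs. Albert et al. choose a finite set of Fourier basis functions and partition it into blocks. They apply the hypercube mechanism to each block, with a share of the privacy budget. Their upper bounds use about $(\log N)^d$ dyadic blocks.

In their Appendix B, they argue that blocks are necessary as soon as $\delta\ge d/2$. The argument is an upper bound on the risk, for one index set and one estimator. It leaves open what a given number of blocks can achieve.

**Minimax rate with $K$ blocks.** Let $\mathcal Q_\alpha^{(K)}$ be the set of Coordinate block mechanisms with at most $K$ blocks and total privacy level at most $\alpha$. We study
$$\rho_n^{(K)}=\inf_{Q\in\mathcal Q^{(K)}_\alpha}\ \inf_{\tilde f}\ \sup_{f\in\mathcal W^\beta(R)}\mathbb E\big[d_\delta(\tilde f,f)\big],$$
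where $\tilde f$ ranges over all estimators based on the reports and $f$ over densities. Define $\log^{(0)}N=N$ and $\log^{(K+1)}N=\max\{1,\log\log^{(K)}N\}$. Let $\log^*N$ be the least $K\ge1$ with $\log^{(K)}N=1$. For bounded $\alpha$, $\beta>0$ and $R^2>d$, our results are as follows.

| | $\delta<d$ | $\delta=d$ | $\delta>d$ |
|---|---|---|---|
| Order of $\rho_n^{(K)}$, $K$ fixed | $N^{-\frac{\beta+\delta}{2\beta+2d}}$ | $N^{-1/2}e^{\Theta((\log N)^{1/(K+1)})}$ | $(\log^{(K)}N/N)^{1/2}$ |
| Blocks needed for the rates recalled above | $1$ | $\sim\dfrac{\log\log N}{\log\log\log N}$ | $\log^*N-O(1)$ |

Thus blocks become necessary at $\delta=d$, not at $\delta=d/2$. Even then, a single block loses only a factor $N^{o(1)}$.

The reason is that the hypercube mechanism is built on a majority vote, which is nonlinear. The product of an odd number of released signs is, after rescaling, unbiased for the product of the corresponding basis functions. Multiplying Fourier functions adds their frequencies. A small block therefore carries information on a large sumset, and the numbers of representations decide how this information is distributed.

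**Scope and earlier ideas.** Our lower bounds concern the family $\mathcal Q^{(K)}_\alpha$, not all private mechanisms. For instance, Liu et al. (2026) rescale the coordinates and use one spherical randomizer, with no splitting of the budget.

Our blocks are weighted versions of the digit bases of Raikov (1937) and Stöhr (1937). Recovering many frequencies from higher moments of a few is also the principle of nested sensor arrays (Pal and Vaidyanathan, 2012). Perturbing a density in directions to which a given channel is insensitive is a method of Acharya et al. (2020) and Lam-Weil et al. (2022). Acharya and Sun (2019) use the size of the output alphabet as an obstruction to estimation. We know of no earlier use of the higher moments of the hypercube mechanism for density estimation, and of no earlier lower bound on the number of blocks.

Section 2 states the lower bounds, the construction and the upper bounds. Section 3 contains the main proofs and Appendix A the complementary ones. Appendix B shows that, with one block and $\delta>d/2$, neither the usual index set nor an affine estimator can be optimal.

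Throughout, $\alpha\in(0,A]$, $N\ge3$, $\beta,\delta>0$ and $R^2>d$. Positive constants $c,C$ may change between occurrences. They depend only on $A,d,\beta,\delta,R$ unless a subscript shows another dependence. In particular, they do not depend on $K$.

## 2 Results over isotropic Sobolev balls

### 2.1 Fourier basis, Sobolev balls and privacy mechanisms

On $[0,1]$, let $\varphi_1=1$, $\varphi_{2l}(t)=\sqrt2\cos(2\pi lt)$ and $\varphi_{2l+1}(t)=\sqrt2\sin(2\pi lt)$ for $l\geq1$. For $j\in(\mathbb N^*)^d$, put $\varphi_j(x)=\prod_m\varphi_{j_m}(x_m)$ and $\theta_j(f)=\langle f,\varphi_j\rangle$. The Sobolev balls are
$$\mathcal W^\beta(R)=\Big\{f:\ \sum_j(j_1^{2\beta}+\dots+j_d^{2\beta})\,\theta_j(f)^2\le R^2\Big\}.$$
By duality, $d_\delta(f_1,f_2)^2=\sum_jw_j\,\theta_j(f_1-f_2)^2$, where $w_j=(j_1^{2\delta}+\dots+j_d^{2\delta})^{-1}$.

For a frequency $k\in\mathbb N^d$, write $|k|=\max_mk_m$ and
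$$I(k)=\{j:\ \lfloor j_m/2\rfloor=k_m\text{ for all }m\}.$$
These sets partition $(\mathbb N^*)^d$ and have at most $2^d$ elements. On $I(k)$ we have $w_j\le(1\vee|k|)^{-2\delta}$. We also write $[q]=\{0,\dots,q-1\}^d$.

Set $u_j=2^{-d/2}\varphi_j$, so that $|u_j|\le1$. Consider a block $\mathcal J$ of $D$ indices with privacy level $a$, and put $\tau=\tanh(a/2)$. Given $X=x$, the mechanism draws independent signs $V_j$ with means $u_j(x)$. It then releases $z\in\{\pm1\}^{\mathcal J}$ with probability
$$2^{-D}\big(1+\tau\operatorname{sgn}\langle z,V\rangle\big),\qquad\operatorname{sgn}0=0 .$$
Up to a deterministic rescaling of the output, this is the mechanism of Albert et al. (2024); see the proof of their Proposition 2.1.

A mechanism in $\mathcal Q_\alpha^{(K)}$ treats at most $K$ disjoint blocks in this way, independently given $X$, with levels of sum at most $\alpha$. All individuals use the same mechanism. It is non-interactive and $\alpha$-LDP.

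Let $M_D$ be the multilinear polynomial equal to $\operatorname{sgn}(\sum_jy_j)$ on $\{\pm1\}^D$. Writing $y^S=\prod_{j\in S}y_j$, we have $M_D(y)=\sum_S\mu_{D,|S|}\,y^S$. Given $X=x$, the report of one block has density $1+\tau F(z,x)$ with respect to the uniform law, where
$$F(z,x)=M_D\big((z_ju_j(x))_{j\in\mathcal J}\big)=\sum_{S\subset\mathcal J}\mu_{D,|S|}\,z^Su^S(x),\qquad |F|\le1. \tag{1}$$
We denote by $\mathbb E_z$ the average over uniform signs.

**Lemma 2.1.** *The weights $W_{D,r}=\binom Dr\mu_{D,r}^2$ have sum at most $1$ and vanish for even $r$. With universal constants,*
$$W_{D,r}\ge \frac c{r^2}\quad\text{for odd }r\le D,\qquad\qquad\sum_{r=1}^D\frac{W_{D,r}}{D-r+1}\le\frac CD .$$

The proof is in Appendix A.1.

### 2.2 Lower bounds

**Theorem 2.1.** *Let $K\ge1$.*

1. *If $\delta>d$, then $\rho_n^{(K)}\ge c\,(\log^{(K)}N/N)^{1/2}$.*
2. *If $\delta=d$, then $\rho_n^{(K)}\ge c\,(N\log N)^{-1/2}\exp\big(c(\log N)^{1/(K+1)}\big)$.*

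The proof, in Section 3.3, uses two opposite limitations. First, a large block gives little information in every direction.

**Proposition 2.1.** *For every block of size $D$ and every $h\in\mathbb L_2$,*
$$\mathbb E_z\langle F(z,\cdot),h\rangle^2\le \frac CD\|h\|_2^2 .$$

Second, a small block gives information in few directions. Counting its outputs bounds their number by $2^D$, which is enough when $\delta>d$. When $\delta=d$ we need an approximate version with a far smaller dimension.

**Proposition 2.2.** *Consider a block of size $D$ and $\epsilon\in(0,1/2]$. There are a linear space $\mathcal V$ of bounded functions and functions $\tilde F(z,\cdot)\in\mathcal V$ such that*
$$\log(1+\dim \mathcal V)\le C\log(3D)\log\frac{\log(3D)}{\epsilon},$$
$$\sup_x\mathbb E_z\tilde F(z,x)^2\le4,\qquad \mathbb E_z\|F(z,\cdot)-\tilde F(z,\cdot)\|_2^2\le\epsilon .$$

These propositions are proved in Sections 3.1 and 3.2. Together they limit how fast the block sizes of a good mechanism can grow.

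### 2.3 Optimal blocks and private estimators

#### 2.3.1 Estimating coefficients that are not reported

**Lemma 2.2.** *Let $r\ge3$ be odd and let $\Lambda_1,\dots,\Lambda_r\subset\mathbb N^d$ be disjoint. Consider a block of size $D$ and level $a\le A$ that contains $I(l)$ for every $l$ in these sets. Suppose that $k\in\mathbb N^d$ has $\mathcal R\ge1$ representations*
$$k=l_1+\dots+l_{r-1}-l_r,\qquad l_s\in\Lambda_s .$$
*Then, for each $j\in I(k)$, the $n$ reports of this block provide an unbiased estimator $\hat\theta_j$ of $\theta_j(f)$ with*
$$\operatorname{Var}(\hat\theta_j)\le\frac{(CD)^r}{r!\,\mathcal R\,na^2}.$$

The estimator is given explicitly in Section 3.4. We now choose blocks for which the important frequencies have many representations.

Fix $p\ge2$ and integer bases $q_1\ge\dots\ge q_p\ge2$, and put $H_0=1$ and $H_i=q_1\cdots q_i$. Shell $1$ is $[H_1]$, and shell $i\ge2$ is $[H_i]\setminus[H_{i-1}]$. Let
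$$\Sigma(q)=\sum_{t\in[q]\setminus\{0\}}|t|^{-\delta}.$$

**Proposition 2.3.** *There is a block, which can be taken disjoint from any given finite set of indices, with size $q_1^d\le D\le C\sum_iq_i^d$ and the following property. At level $a\le A$, it provides unbiased estimators $\hat\theta_j$ for all $j\in I(k)$, $k\in[H_p]$. The errors*
$$\mathcal E_i=\sum_{k\in\text{shell }i}\ \sum_{j\in I(k)}w_j\operatorname{Var}(\hat\theta_j)$$
*satisfy*
$$na^2\,\mathcal E_1\le C\,\frac{D^3}{q_1^{2d}}\sum_{k\in[q_1]}(1\vee|k|)^{-2\delta},\tag{2}$$
$$na^2\,\mathcal E_i\le\frac D{q_1^d}\cdot\frac{(CD)^i}{i!\,H_i^d}\cdot H_{i-1}^{2d-2\delta}\,\Sigma(q_i)^2,\qquad 2\le i\le p.\tag{3}$$

We call it a *digit block* of range $H_p$. Its size is governed by the sum of the $q_i^d$, while the number of coefficients it estimates is governed by their product. The construction is in Section 3.5.

#### 2.3.2 Upper bounds

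Our estimators have the form $\hat f=\sum_{k\in[H]}\sum_{j\in I(k)}\hat\theta_j\varphi_j$, where each $\hat\theta_j$ comes from a digit block. By Jensen's inequality, for $f\in\mathcal W^\beta(R)$,
$$\big(\mathbb E\,d_\delta(\hat f,f)\big)^2\le\sum_{k\in[H]}\sum_{j\in I(k)}w_j\operatorname{Var}(\hat\theta_j)+R^2H^{-2\beta-2\delta}.\tag{4}$$

**Theorem 2.2.** *Let $K\ge1$.*

1. *If $\delta<d$, then $\rho_n^{(1)}\le CN^{-\frac{\beta+\delta}{2\beta+2d}}$. For every $\eta>0$, the same bound with a constant $C_\eta$ is attained by a block of at most $C_\eta N^\eta$ indices.*
2. *If $\delta=d$, then $\rho_n^{(K)}\le C_KN^{-1/2}\exp\big(C(\log N)^{1/(K+1)}\big)$. If moreover $(K+1)!\ge\log N$, then $\rho_n^{(K)}\le C\log N/\sqrt N$.*
3. *If $\delta>d$, then $\rho_n^{(K)}\le C(\log^{(K)}N/N)^{1/2}$. This is attained with at most $C\log N$ indices in total.*

The proof is in Section 3.6. Each individual sends one bit per index. For $\delta>d$ the reports therefore have logarithmic length, whereas those of Albert et al. have length polynomial in $N$.

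### 2.4 The number of blocks

**Corollary 2.1.** *Let $N\to\infty$ and let $K\geq1$ depend on $N$.*

1. *If $\delta<d$, then $\rho_n^{(K)}$ has the minimax order for every choice of $K$.*
2. *If $\delta=d$, the bound $\rho_n^{(K)}=O(\log N/\sqrt N)$ holds for some $K\sim\log\log N/\log\log\log N$. Conversely, even $\rho_n^{(K)}\le(\log N)^{O(1)}/\sqrt N$ requires $K\ge(1-o(1))\log\log N/\log\log\log N$.*
3. *If $\delta>d$, then $\rho_n^{(K)}=O(N^{-1/2})$ if and only if $K\ge\log^*N-O(1)$.*

*Proof.* The first statement follows from Theorem 2.2 and the lower bound in Appendix A.2.

For the second, the least $K$ with $(K+1)!\ge\log N$ has the stated asymptotics by Stirling's formula. Under the hypothesis of the converse, Theorem 2.1 gives $(\log N)^{1/(K+1)}=O(\log\log N)$, and we take logarithms.

For the third, the constants in both theorems are free of $K$. Moreover, $\log^{(K)}N$ is bounded exactly when $\log^*N-K$ is bounded above. ∎

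## 3 Main proofs

### 3.1 Proof of Proposition 2.1

The monomials $z^S$ are orthonormal, so (1) gives
$$\mathbb E_z\langle F(z,\cdot),h\rangle^2=\sum_{r=1}^D\mu_{D,r}^2\sum_{|S|=r}\langle u^S,h\rangle^2 .\tag{5}$$
The $u_j$ are orthogonal with norms at most $1$, and $|u^T|\le1$ for every $T$. Bessel's inequality, applied to $u^Th$, yields
$$\sum_{|S|=r}\langle u^S,h\rangle^2=\frac1r\sum_{|T|=r-1}\ \sum_{j\in\mathcal J\setminus T}\langle u_j,u^Th\rangle^2\le\frac1r\binom D{r-1}\|h\|_2^2=\binom Dr\frac{\|h\|_2^2}{D-r+1}.$$
Lemma 2.1 concludes the proof. ∎

### 3.2 Proof of Proposition 2.2

Write $u(x)=(u_j(x))_{j\in\mathcal J}$ and $\sigma(x)^2=D-|u(x)|_2^2$. We cut most of the cube into a few cells, on each of which $u$ varies by $O(\sigma)$. On each cell, we approximate $F$ by a polynomial of low degree in $u(x)$.

**Step 1: the cells.** View $[0,1]^d$ as a torus and define
$$\|x\|_{\mathcal J}^2=\sum_{j\in\mathcal J}\sum_{m=1}^d\big|e^{2\pi\mathrm i\lfloor j_m/2\rfloor x_m}-1\big|^2 .$$
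Then $\|x-x'\|_{\mathcal J}$ is a translation-invariant pseudo-metric. Each $u_j$ is a product of $d$ factors, each of which is a cosine, a sine or the constant $2^{-1/2}$. Hence
$$|u(x)-u(x')|_2\le\sqrt d\,\|x-x'\|_{\mathcal J},\qquad\|4x\|_{\mathcal J}\le4\sqrt d\,\sigma(x).\tag{6}$$
For the second inequality, use $|e^{4\mathrm i\theta}-1|^2=16\sin^2\theta\cos^2\theta$. This is at most $16(1-u_j(x)^2)$ whenever $\cos\theta$ or $\sin\theta$ is a factor of $u_j(x)$.

Let $\lambda$ be Lebesgue measure and $\sigma_*=\sup\{s:\lambda(\sigma<s)\le\epsilon/2\}$. Then
$$\lambda(\sigma<\sigma_*)\le\epsilon/2\le\lambda(\sigma\le\sigma_*).$$
Looking at a single factor of a single $u_j$ shows that $\sigma(x)$ is bounded below by one of the functions $|\sin(2\pi lx_1)|$, $|\cos(2\pi lx_1)|$ or $2^{-1/2}$, with $l\geq1$. Thus $\lambda(\sigma<\epsilon/2)\le\epsilon/2$, and $\sigma_*\ge\epsilon/2$.

The map $x\mapsto4x$ preserves $\lambda$. By (6), every closed ball of radius $\varrho=4\sqrt d\,\sigma_*$ therefore has measure at least $\epsilon/2$. A maximal set of points at mutual distances greater than $2\varrho$ has at most $2/\epsilon$ elements. This gives a measurable partition of the torus into at most $2/\epsilon$ sets of diameter at most $4\varrho$.

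Intersect these sets with $\{t\le\sigma<2t\}$ for $t=\sigma_*,2\sigma_*,4\sigma_*,\dots$. Since $\sigma\le\sqrt D$, we obtain a partition of $\{\sigma\ge\sigma_*\}$ into at most
$$\frac2\epsilon\Big(1+\log_2\frac{2\sqrt D}\epsilon\Big)\tag{7}$$
nonempty cells. In each cell choose a point $x_0$. For $x$ in that cell and $\Delta=u(x)-u(x_0)$,
$$\sigma(x_0),\sigma(x)\in[t,2t),\qquad|\Delta|_2\le16dt .\tag{8}$$

**Step 2: a bound on $M_D$ at complex points.** Let $y\in\mathbb C^D$ satisfy $s^2:=D-|y|_2^2>0$, and put $b=\sum_j\operatorname{Im}y_j$. We claim that
$$|M_D(y)|^2\le C\log^2(3D)\,e^{b^2/s^2}.\tag{9}$$
Let $\Pi(\theta)=\prod_j(\cos\theta+\mathrm iy_j\sin\theta)$. For every integer $k$, we have $\operatorname{sgn}k=\frac1\pi\int_0^\pi\cot(\theta/2)\sin(k\theta)\,d\theta$. Therefore
$$M_D(y)=\frac1\pi\int_0^\pi\cot(\theta/2)\,\frac{\Pi(\theta)-\Pi(-\theta)}{2\mathrm i}\,d\theta,$$
because both sides are multilinear in $y$ and agree on $\{\pm1\}^D$.

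The function $\Pi$ is a trigonometric polynomial of degree at most $D$. Bernstein's inequality gives $|\Pi(\theta)-\Pi(-\theta)|\le2\min(1,D\theta)\|\Pi\|_\infty$. Hence $|M_D(y)|\le C\log(3D)\|\Pi\|_\infty$. Next,
$$|\cos\theta+\mathrm iy_j\sin\theta|^2=1-(1-|y_j|^2)\sin^2\theta-2\operatorname{Im}(y_j)\sin\theta\cos\theta .$$
Using $1+v\le e^v$, we get $|\Pi(\theta)|^2\le\exp(-s^2\sin^2\theta+2|b\sin\theta|)\le e^{b^2/s^2}$. This proves (9).

**Step 3: polynomial approximation.** Fix a cell and a point $x$ in it. For $\zeta=\xi+\mathrm i\eta$, set
$$y_j=z_j\big(u_j(x_0)+\zeta\Delta_j\big),\qquad G_z(\zeta)=M_D(y).$$
Then $G_z(1)=F(z,x)$. The quantities of Step 2 are
$$s^2=(1-\xi)\sigma(x_0)^2+\xi\sigma(x)^2+\big(\xi(1-\xi)-\eta^2\big)|\Delta|_2^2,\qquad b=\eta\sum_jz_j\Delta_j .$$
Let $\Omega=\{-\eta_0<\xi<1+\eta_0,\ |\eta|<\eta_0\}$. By (8), we can choose $\eta_0>0$, depending only on $d$, so that $s^2\ge t^2/2$ and $\eta^2|\Delta|_2^2\le s^2/4$ on $\Omega$. The sub-Gaussian bound for Rademacher sums gives
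$$\mathbb E_ze^{b^2/s^2}\le\big(1-2\eta^2|\Delta|_2^2/s^2\big)^{-1/2}\le2 .$$
By (9), $\mathbb E_z|G_z(\zeta)|^2\le C\log^2(3D)$ on $\Omega$.

Fix a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$, and let $v_1=\chi^{-1}(1)$. Both depend only on $d$. Expand $G_z(\chi(v))=\sum_{i\ge0}g_iv^i$. Cauchy's formula and Minkowski's inequality give $\mathbb E_z|g_i|^2\le C\log^2(3D)$.

The $i$-th Taylor coefficient of $G_z$ at $0$ is a homogeneous polynomial of degree $i$ in $\Delta$. Since $\chi(0)=0$, the coefficient $g_i$ is a polynomial of degree at most $i$ in $u(x)$. Its coefficients depend only on $z$ and on the cell.

On the cell, define $\tilde F(z,x)=\operatorname{Re}\sum_{i\le P}g_iv_1^i$. As $|v_1|<1$, some $P\le C\log(\log(3D)/\epsilon)$ gives
$$\mathbb E_z\big(F(z,x)-\tilde F(z,x)\big)^2\le C\log^2(3D)\,|v_1|^{2P}\le\epsilon/2 .$$
Set $\tilde F=0$ on $\{\sigma<\sigma_*\}$, which has measure at most $\epsilon/2$. Since $|F|\le1$, both moment bounds of the proposition follow.

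Let $\mathcal V$ consist of the functions that vanish outside the cells and equal a polynomial of degree at most $P$ in $u(x)$ on each cell. Its dimension is at most $(D+1)^P$ times (7), which gives the stated bound. ∎

### 3.3 Proof of Theorem 2.1

Both bounds are non-increasing in $K$, so we may consider a mechanism with exactly $K$ blocks. Order their sizes as $D_1\le\dots\le D_K$ and put $D_{K+1}=\infty$. Fix an estimator with finite maximal risk and set
$$\Gamma=N\Big(\sup_{f\in\mathcal W^\beta(R)}\mathbb E\,d_\delta(\tilde f,f)\Big)^2 .$$
Given $X=x$, the report of the first $\ell$ blocks has density
$$Q_\ell(z,x)=\prod_{i\le\ell}\big(1+\tau_iF_i(z,x)\big)$$
with respect to the uniform law, where $F_i$ involves only the signs of block $i$. We have $Q_0=1$, $\sum_i2\tau_i\le\alpha$ and $e^{-A}\le Q_\ell\le e^A$.

**Lemma 3.1.** *Let $0\le\ell\le K$ and $\epsilon\ge0$. Let $\mathcal V\subset\mathbb L_2$ be a space of dimension $v$ that contains the constants and satisfies $\mathbb E_z\operatorname{dist}(Q_\ell(z,\cdot),\mathcal V)^2\le\alpha^2\epsilon$. Then, with $1/0=\infty$,*
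$$\Gamma\ge c\min\Big\{v^{-C}\min(N,D_{\ell+1}),\ \frac{v^{2-2\delta/d}}\epsilon\Big\}.$$

*Proof.* Put $\mathcal I(h)=\mathbb E_z\langle Q_K(z,\cdot),h\rangle^2$ and write
$$Q_K=Q_\ell+\sum_{i>\ell}\tau_iF_iQ_{i-1}.$$
Each $F_i$ has mean zero in its own signs, so the terms remain orthogonal in $z$ after pairing with $h$. Apply Proposition 2.1 to $Q_{i-1}h$, conditionally on the signs of the earlier blocks. This gives
$$\mathcal I(h)\le\mathbb E_z\langle Q_\ell(z,\cdot),h\rangle^2+C\alpha^2\|h\|_2^2/D_{\ell+1}.$$

Let $J=\lceil(2v)^{1/d}\rceil$. The span of $\{\varphi_j:j\in\{1,\dots,J\}^d\}$ has dimension at least $2v$. It therefore contains orthonormal functions $h_1,\dots,h_v$ orthogonal to $\mathcal V$. They have mean zero, and Bessel's inequality gives
$$\frac1v\sum_{i=1}^v\mathcal I(h_i)\le C\alpha^2\Big(\frac\epsilon v+\frac1{D_{\ell+1}}\Big).\tag{10}$$

For $\nu\in\{\pm1\}^v$, let $f_\nu=1+\gamma\sum_i\nu_ih_i$, where
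$$\gamma^2=c_0\min\Big\{v^{-2-2\beta/d},\ \frac v{N\epsilon},\ \frac{D_{\ell+1}}N\Big\}.$$
We have $\|f_\nu-1\|_\infty\le\gamma\sqrt v\,(2J)^{d/2}$. The squared Sobolev norm of $f_\nu$ is at most $d+dJ^{2\beta}\gamma^2v$. For small $c_0$, every $f_\nu$ is thus a density in $\mathcal W^\beta(R)$.

Suppose that $\nu$ and $\nu'$ differ only at coordinate $i$. The chi-square divergence between the two laws of one report is at most $4e^A\gamma^2\mathcal I(h_i)$. The Kullback–Leibler divergence for $n$ reports is at most $n$ times this. Let $T_i$ be the largest total variation distance between the laws of the $n$ reports over such pairs. By (10) and the inequalities of Pinsker and Jensen, $v^{-1}\sum_iT_i\le1/2$ for small $c_0$.

All the functions $(dv)^{-1/2}J^{-\delta}\sum_i\pm h_i$ belong to $\mathcal W^\delta(1)$. Hence
$$d_\delta(\tilde f,f_\nu)\ge(dv)^{-1/2}J^{-\delta}\sum_i\big|\langle\tilde f,h_i\rangle-\gamma\nu_i\big| .$$
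For uniform $\nu$, the $i$-th summand has expectation at least $\gamma(1-T_i)$, as in Assouad's lemma. Thus $\Gamma\ge cN\gamma^2v^{1-2\delta/d}$, which proves the lemma. ∎

Taking $\ell=0$, $\epsilon=0$ and the space of constants gives, for every $\delta>0$,
$$\Gamma\ge c\min(N,D_1)\ge c .\tag{11}$$
From now on, let $\ell_0\le K$ be the least $\ell\ge0$ with $D_{\ell+1}\ge N$.

**Case 1: $\delta>d$.** If $\ell_0=0$, then (11) gives the result, so assume $\ell_0\geq1$. Put $S_\ell=D_1+\dots+D_\ell$. The span of the functions $Q_\ell(z,\cdot)$ has dimension at most $2^{S_\ell}$ and contains $\mathbb E_zQ_\ell=1$. Lemma 3.1 with $\epsilon=0$ gives
$$\min(N,D_{\ell+1})\le C\,\Gamma e^{CS_\ell},\qquad 0\le\ell\le K .$$
Let $y_\ell=\Gamma+S_\ell\ge1$ for $1\le\ell\le\ell_0$, and $y_{\ell_0+1}=N$. Then $y_1\le C\Gamma$, and $y_{\ell+1}\le e^{C_1y_\ell}$ for some $C_1\ge1$. Since $2C_1\le e^{C_1}$, the numbers $x_\ell=2C_1y_\ell\geq1$ satisfy $x_{\ell+1}\le e^{x_\ell}$. Consequently
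$$C\Gamma\ge x_1\ge\log^{(\ell_0)}N\ge\log^{(K)}N .$$

**Case 2: $\delta=d$.** Let $\epsilon=c_1/(e+\Gamma)$ with $c_1$ small, and put
$$G=\log(e+\Gamma)+\log\log N,\qquad s_\ell=1+\sum_{i\le\ell}\log(3D_i).$$
Fix $\ell\le\ell_0$. Apply Proposition 2.2 to each of the first $\ell$ blocks, obtaining $\mathcal V_i$ and $\tilde F_i$. Let $\mathcal V$ be the span of the products $g_1\cdots g_\ell$ with $g_i\in\mathbb R+\mathcal V_i$. It contains the constants and $\tilde Q_\ell=\prod_{i\le\ell}(1+\tau_i\tilde F_i)$. These blocks have size less than $N$, so $\log\dim \mathcal V\le CGs_\ell$.

Expand $Q_\ell-\tilde Q_\ell$ by replacing one factor at a time. For fixed $x$, factors from different blocks are independent under $\mathbb E_z$. Both $1+\tau_iF_i$ and $1+\tau_i\tilde F_i$ have $\mathbb L_2$ norm in $z$ at most $1+2\tau_i$. Therefore
$$\big(\mathbb E_z\|Q_\ell-\tilde Q_\ell\|_2^2\big)^{1/2}\le e^A\sum_{i\le\ell}\tau_i\sqrt\epsilon\le e^A\alpha\sqrt\epsilon .$$
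Apply Lemma 3.1 with $e^{2A}\epsilon$ in place of $\epsilon$. As $\delta=d$, the second alternative reads $\Gamma\ge c/\epsilon$, which is impossible for small $c_1$. The first alternative gives
$$\log\min(N,D_{\ell+1})\le CGs_\ell,\qquad0\le\ell\le\ell_0 .$$
Hence, for some $C_2\geq1$, we have $s_{\ell+1}\le C_2Gs_\ell$ for $\ell<\ell_0$, and $\log N\le C_2Gs_{\ell_0}$. Since $s_0=1$, it follows that $\log N\le(C_2G)^{K+1}$. Equivalently,
$$(e+\Gamma)\log N\ge\exp\big(C_2^{-1}(\log N)^{1/(K+1)}\big).$$
By (11), $e+\Gamma\le C\Gamma$. Taking square roots ends the proof. ∎

### 3.4 Proof of Lemma 2.2

Fix $\omega\in\{\pm1\}^d$ and write $e_l(x)=\exp(2\pi\mathrm i\sum_m\omega_ml_mx_m)$. For $l\in\mathbb N^d$, we have $e_l=\sum_{j\in I(l)}c_j\varphi_j$ with $\sum_{j\in I(l)}|c_j|^2=1$. Define
$$\zeta_l(z)=\sum_{j\in I(l)}c_jz_j,\qquad\Psi(z)=\sum\zeta_{l_1}(z)\cdots\zeta_{l_{r-1}}(z)\,\overline{\zeta_{l_r}(z)},$$
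where the last sum runs over the $\mathcal R$ representations of $k$.

The sets $\Lambda_s$ are disjoint, so each term of $\Psi$ is a combination of monomials $z^S$ with $|S|=r$. By (1), $\mathbb E[Z^S\mid X=x]=\tau\mu_{D,r}u^S(x)$ for these sets. Since $e_{l_1}\cdots e_{l_{r-1}}\overline{e_{l_r}}=e_k$, we obtain
$$\mathbb E[\Psi(Z)\mid X=x]=\mathcal R\,\tau\mu_{D,r}\,2^{-rd/2}\,e_k(x).$$

Each term of $\Psi$ has norm $1$ under $\mathbb E_z$, and distinct terms share no monomial. Thus $\mathbb E_z|\Psi|^2=\mathcal R$. The density of $Z$ is at most $2$. It follows that
$$\frac{2^{rd/2}\,\Psi(Z)}{\mathcal R\,\tau\mu_{D,r}}$$
is unbiased for $\int fe_k$, with second moment at most
$$\frac{2^{rd+1}}{\mathcal R\,\tau^2\mu_{D,r}^2}=\frac{2^{rd+1}\binom Dr}{\mathcal R\,\tau^2W_{D,r}}\le\frac{(CD)^r}{r!\,\mathcal R\,a^2}.$$
Here we used Lemma 2.1 and $\tau\ge ca$.

For $j\in I(k)$, the function $\varphi_j$ is a combination, with coefficients of modulus at most $1$, of the at most $2^d$ functions $e_k$ obtained as $\omega$ varies. Form the same combination of the above estimators, take its real part, and average over the $n$ individuals. This defines $\hat\theta_j$. ∎

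### 3.5 Proof of Proposition 2.3

**The digits.** Define
$$\mathcal A_0=\mathcal T_1=-[q_1],\qquad\mathcal A_1=[3q_1],\qquad\mathcal A_s=H_{s-1}[q_s]\quad(2\le s\le p-1).$$
For $2\le i\le p$ and $t\in[q_i]\setminus\{0\}$, let
$$\kappa_i(t)=\big\lceil q_i^d\,|t|^{-\delta}/\Sigma(q_i)\big\rceil\le q_1^d .$$
Choose $U_{i,t}\subset[q_1]$ with $\kappa_i(t)$ elements, and set $\mathcal T_i=\bigcup_t(H_{i-1}t-U_{i,t})$. This set has at most $2q_i^d$ elements.

**Counting representations.** A frequency $k$ in shell $1$ can be written as
$$k=(-v')+(k+v+v')+(-v),\qquad v,v'\in[q_1].$$
It therefore has at least $q_1^{2d}$ representations in $\mathcal A_0+\mathcal A_1+\mathcal T_1$. Put $\mathcal S_1=\{0,1\}$.

A frequency in shell $i\ge2$ has an expansion $k=\sum_{s=1}^iH_{s-1}t_s$ with $t_s\in[q_s]$ and $t_i\ne0$. For $v\in U_{i,t_i}$ and $v'\in[q_1]$,
$$k=(-v')+(t_1+v+v')+\sum_{s=2}^{i-1}H_{s-1}t_s+(H_{i-1}t_i-v).$$
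Lemma 2.2 requires an odd number of terms, so we distinguish two cases.

- If $i$ is even, put $\mathcal S_i=\{0,\dots,i-1\}$. We get at least $q_1^d\kappa_i(t_i)$ representations with $i+1$ terms.
- If $i$ is odd, put $\mathcal S_i=\{1,\dots,i-1\}$, take $v'=0$ and drop the first term. We get at least $\kappa_i(t_i)$ representations with $i$ terms.

In every case, a representation takes one term from each $\mathcal A_s$, $s\in \mathcal S_i$, and one term from $\mathcal T_i$.

**The block.** All these sets lie in $[-3H_p,3H_p]^d$. Take an integer $b>6H_p$, let $\mathbf 1=(1,\dots,1)$, and define
$$\Lambda_s=2^sb\,\mathbf 1+\mathcal A_s,\qquad\Lambda_i'=\Big(\sum_{s\in \mathcal S_i}2^s\Big)b\,\mathbf 1-\mathcal T_i .$$
These are subsets of $\mathbb N^d$. Each $\mathcal S_i$ has at least two elements, so $\sum_{s\in \mathcal S_i}2^s$ is not a power of two. Hence, for each $i$, the sets $\Lambda_s$, $s\in \mathcal S_i$, and $\Lambda_i'$ are disjoint. The offsets cancel, so each representation above becomes $k=\sum_{s\in \mathcal S_i}l_s-l'$ with $l_s\in\Lambda_s$ and $l'\in\Lambda'_i$.

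The block is the union of the $I(l)$ over all $l$ in these sets. Its size is as stated. For large $b$, it avoids any given finite set of indices.

**The errors.** Lemma 2.2 with $r=3$ gives (2). In shell $i\ge2$, for either parity, it gives
$$na^2\operatorname{Var}(\hat\theta_j)\le\frac D{q_1^d}\cdot\frac{(CD)^i}{i!\,\kappa_i(t_i)}.$$
There are $H_{i-1}^d$ frequencies with leading digit $t$, and they satisfy $|k|\ge H_{i-1}|t|$. Thus
$$\sum_{k\in\text{shell }i}\frac{|k|^{-2\delta}}{\kappa_i(t_i)}\le H_{i-1}^{d-2\delta}\,\frac{\Sigma(q_i)^2}{q_i^d}=\frac{H_{i-1}^{2d-2\delta}\,\Sigma(q_i)^2}{H_i^d}.$$
This proves (3). ∎

### 3.6 Proof of Theorem 2.2

The sum $\Sigma(q)$ is at most $Cq^{d-\delta}$ if $\delta<d$, at most $C\log q$ if $\delta=d$, and at most $C$ if $\delta>d$.

When all $p$ bases equal $q$, we have $D\le Cpq^d$. Since $p\sum_i(Cp)^i/i!\le e^{C'p}$, Proposition 2.3 gives
$$na^2\mathcal E_1\le Cp^3q^{2d},\qquad na^2\sum_{i\ge2}\mathcal E_i\le e^{Cp}q^{p(2d-2\delta)}\qquad\text{if }\delta<d,\tag{12}$$
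$$na^2\mathcal E_1\le Cp^3q^{d},\qquad na^2\sum_{i\ge2}\mathcal E_i\le e^{Cp}\log^2q\qquad\text{if }\delta=d.\tag{13}$$

When several digit blocks are used, we take them disjoint and *chain* them: the range of each block is at least the first base of the next. Each frequency is estimated from the first block in the chain that covers it. Only the initial block then contributes its term $\mathcal E_1$ to (4).

**Case 1: $\delta<d$.** Fix an integer $p\ge\max\{2,d/(d-\delta)\}$. Use one block of level $\alpha$ with $p$ bases equal to
$$q=\big\lceil N^{1/(p(2\beta+2d))}\big\rceil .$$
Its range $H=q^p$ lies between $N^{1/(2\beta+2d)}$ and $2^p$ times this number. Also $q^{2d}\le H^{2d-2\delta}$. By (4) and (12), the squared risk is at most
$$C_p\Big(\frac{H^{2d-2\delta}}N+H^{-2\beta-2\delta}\Big)\le C_pN^{-\frac{\beta+\delta}{\beta+d}}.$$
The block has at most $C_pN^{1/(2p)}$ indices, and $p$ may be taken arbitrarily large.

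**Case 2: $\delta=d$.** Let $L=\log N>1$. A final range $H\ge2^L$ makes the last term of (4) at most $R^2/N$.

For the first bound, let $p=\lceil L^{1/(K+1)}\rceil\ge2$. For $1\le\ell\le K$, give block $\ell$ the level $\alpha/K$ and $p$ bases equal to $2^{p^\ell}$. These blocks are chained, and the final range is $2^{p^{K+1}}\ge2^L$. By (13), the variance term in (4) is at most
$$\frac{K^2}N\big(Cp^32^{pd}+Ke^{Cp}p^{2K}\big)\le\frac{C_Ke^{C'p}}N .$$

For the second bound, we may take for $K$ the least positive integer with $(K+1)!\ge L$, so that $K!<L$. Give block $\ell$ the level $2^{-\ell}\alpha$ and $\ell+1$ bases equal to $2^{\lceil L/(\ell+1)!\rceil}$. Its range is at least $2^{\lceil L/\ell!\rceil}$. The blocks are thus chained in the order $K,K-1,\dots,1$. The initial base is $2$ and the final range is at least $2^L$. Since $\lceil L/(\ell+1)!\rceil\le2L/\ell!$ for $\ell\le K$, the variance term is at most
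$$\frac CN\Big(4^K(K+1)^3+\sum_{\ell=1}^K4^\ell e^{C\ell}\frac{L^2}{(\ell!)^2}\Big)\le\frac{CL^2}N .$$

**Case 3: $\delta>d$.** We first build a block whose range is exponential in its size. Let $\gamma=\min\{1/2,(\delta-d)/(8d)\}$, and let $c_0\in(0,1)$ be fixed below. For $P\ge2/c_0$, take
$$p=\lfloor c_0P\rfloor,\qquad q_1=\lceil P^{1/d}\rceil,\qquad q_i=\big\lceil(P/i)^{(1-\gamma)/d}\big\rceil\quad(2\le i\le p).$$
These bases are non-increasing and at least $2$. As $\sum_{i\le P}(P/i)^{1-\gamma}\le P/\gamma$, we have $D\le CP$ with a constant free of $c_0$. Hence the middle factor of (3) satisfies
$$\frac{(CD)^i}{i!\,H_i^d}\le\prod_{s\le i}C_1(P/s)^\gamma ,$$
with $C_1$ free of $c_0$. Choose $c_0$ so that $c_0^{-\gamma}\ge C_1$. We have $1/c_0\le P/s\le q_s^{2d}$ for $s\le p$, and $H_i\le H_{i-1}^2$ for $i\geq2$. The product is therefore at most
$$\prod_{s\le i}(P/s)^{2\gamma}\le H_i^{4\gamma d}\le H_{i-1}^{8\gamma d}\le H_{i-1}^{\delta-d}.$$
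Thus $na^2\mathcal E_i\le CH_{i-1}^{d-\delta}$ for $i\geq2$. The $H_i$ at least double at each step. Together with (2), this gives
$$na^2\mathcal E_1\le CP,\qquad na^2\sum_{i\ge2}\mathcal E_i\le CP^{1-\delta/d},\qquad q_1\le2P,\qquad H_p\ge e^{c_1P}\tag{14}$$
for some $c_1>0$.

We may assume $K\le\log^*N$, since the claimed bound is constant beyond that value. Put $y_\ell=\log^{(K+1-\ell)}N$ and $P_\ell=C_0y_\ell$ for $1\le\ell\le K+1$. For $C_0$ large,
$$e^{c_1P_\ell}\ge e^{c_1C_0-1}e^{y_\ell}\ge2C_0y_{\ell+1}=2P_{\ell+1}.$$
For $\ell\le K$, give block $\ell$ the parameter $P_\ell$ and the level $2^{-\ell}\alpha$. These blocks are chained, and the final range is at least $N$. By (4) and (14), the squared risk is at most
$$\frac CN\Big(y_1+\sum_{\ell=1}^K4^\ell y_\ell^{1-\delta/d}\Big).$$
Because $K\le\log^*N$, we have $y_{\ell+1}=e^{y_\ell}$ for $2\le\ell\le K$. All $y_\ell$ are at least $1$, so the sum is bounded independently of $K$ and $N$. Finally, $y_1=\log^{(K)}N$, and the total number of indices is at most $C\sum_{\ell\le K}y_\ell\le C\log N$. ∎

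## A Complementary proofs

### A.1 Proof of Lemma 2.1

The first two assertions follow from Parseval's identity and the oddness of the sign function.

Let $b_s=4^{-s}\binom{2s}s$, which is of order $(s+1)^{-1/2}$. For $D=2s+1$ and $r=2t+1$, the Fourier coefficients of the majority function (O'Donnell, 2014, Theorem 5.19) satisfy
$$|\mu_{D,r}|=b_s\binom st\Big/\binom{2s}{2t}.$$
We have $\binom st^2/\binom{2s}{2t}=b_tb_{s-t}/b_s$ and $\binom Dr=\frac Dr\binom{2s}{2t}$. Hence, up to universal constant factors,
$$W_{D,r}=\frac Dr\,b_sb_tb_{s-t}\asymp r^{-3/2}\Big(\frac D{D-r+1}\Big)^{1/2}.$$
For even $D$, we have $M_D(y)=M_{D+1}(y,0)$, and so $W_{D,r}=\frac{D+1-r}{D+1}W_{D+1,r}$.

In both cases, for odd $r\le D$,
$$c\,r^{-3/2}\Big(\frac{D-r+1}{D+1}\Big)^{1/2}\le W_{D,r}\le C\,r^{-3/2}\Big(\frac D{D-r+1}\Big)^{1/2}.$$
Since $(D-r+1)/(D+1)\ge1/(r+1)$, we get $W_{D,r}\ge c/r^2$.

In the sum $\sum_rW_{D,r}/(D-r+1)$, the terms with $r\le D/2$ contribute at most $2/D$. The others contribute at most $CD^{-1}\sum_r(D-r+1)^{-3/2}\le C/D$. ∎

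### A.2 The unrestricted lower bound for real smoothness

Theorem 2.1 of Albert et al. (2024) assumes integer $\beta,\delta\geq1$, $R^2>d$, $\alpha\le A$ and $N\ge1$. It states that every sequentially interactive $\alpha$-LDP procedure has maximal risk at least $c\max\{N^{-(\beta+\delta)/(2\beta+2d)},N^{-1/2}\}$.

Integrality is used only to bound the Sobolev norms of sums $g=\sum_j\lambda_jG_j$ of disjoint mean-zero bumps at scale $1/J$, with $|\lambda_j|\le1$. They show that $\|g\|_2\le C$ and that $g\in\mathcal W^b(C_bJ^b)$ for every integer $b\geq1$. For real $s>0$ and $b=\lceil s\rceil$, Hölder's inequality gives
$$\sum_jj_m^{2s}\theta_j(g)^2\le\Big(\sum_j\theta_j(g)^2\Big)^{1-s/b}\Big(\sum_jj_m^{2b}\theta_j(g)^2\Big)^{s/b}\le C_sJ^{2s}.$$
Thus $1+cJ^{-\beta}g\in\mathcal W^\beta(R)$ and $cJ^{-\delta}g\in\mathcal W^\delta(1)$ for small $c$. With these inclusions, their proof applies to all $\beta,\delta>0$.

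## B Why the index set and the estimator must both change

For the single block $\{1,\dots,J\}^d$, the projection estimator and $\delta>d/2$, Albert et al. obtain the upper bound $N^{-(\beta+\delta)/(2\beta+2\delta+d)}$. This is polynomially slower than the minimax rate. Changing only the block, or only the estimator, cannot improve the exponent.

**Proposition B.1.** *Consider a mechanism with one block.*

1. *For any index set, every estimator that is an affine function of the reports has maximal risk at least $cN^{-\frac{\beta+\delta}{2\beta+2\delta+d}}$.*
2. *For the index set $\{1,\dots,J\}^d$, with any $J$, every estimator has maximal risk at least $c\,(N\log^dN)^{-\frac{\beta+\delta}{2\beta+2\delta+d}}$.*

*Proof.* By (11), the maximal risk is always at least
$$c\min\{1,\sqrt{D/N}\}.\tag{15}$$

For the first statement, choose a nonconstant $\varphi_j$ outside the block with $\max_mj_m\le CD^{1/d}$. The densities $f_\pm=1\pm cD^{-\beta/d}\varphi_j$ belong to $\mathcal W^\beta(R)$. By (1), the reports have the same mean under both, and so does an affine estimator. By Jensen's inequality, its maximal risk is at least
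$$d_\delta(f_+,f_-)/2\ge cD^{-(\beta+\delta)/d}.$$
Combine this with (15) and minimize over $D$.

For the second statement, note that $\sum_{i\le J}\varphi_i(t)^2\le3J/2$. Hence $D^{-1}\sum_ju_j(x)^2\le3/4$ for all $x$. Maclaurin's inequality gives
$$\sum_{|S|=r}u^S(x)^2\le\binom Dr(3/4)^r .$$
Let $P=\lceil4\log N\rceil$ and $h(x)=\sqrt2\cos(2\pi PJx_1)$. This function is orthogonal to every $u^S$ with $|S|\le P$. By (5) and the Cauchy–Schwarz inequality,
$$\mathcal I(h)\le\alpha^2(3/4)^P\le1/n .$$
For small $c$, the densities $1\pm c(PJ)^{-\beta}h$ belong to $\mathcal W^\beta(R)$. As in Lemma 3.1, the corresponding laws of the $n$ reports are within total variation $1/2$. The maximal risk is therefore at least $c(J\log N)^{-\beta-\delta}$. Combine this with (15), where $D=J^d$, and minimize over $J$. ∎
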